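\documentclass{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,tikz,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Comp}{\mathrm{Comp}}
\title{The Complexity of Testing a Fixed Bayesian Network with Latent Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\begin{abstract}
We study the complexity of deciding whether a table of probabilities is the marginal of a Bayesian network with a fixed graph, whose latent variables can have any number of states. We prove that (i) if no arc joins two variables of the same confounded component, the problem is polynomial, NP-complete or complete for the existential theory of the reals, and two graphical operations tell which; and that (ii) the same trichotomy holds for all graphs with three manifest variables, the hardest cases being the triangle and the model of unrelated confounders. In the latter model, the counterfactual probabilities consistent with the data can form, up to rescaling, any bounded set described by non-strict polynomial inequalities with integer coefficients.
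\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
A causal hypothesis is commonly expressed as a Bayesian network in which some variables are latent. The first question to ask of it is whether it can reproduce the distribution of the manifest variables at all. This is the \emph{compatibility} problem. The general methods for it are quantifier elimination \cite{geiger,rosset} and hierarchies of linear programs \cite{navascues}, while the related task of bounding counterfactual probabilities is solved by polynomial programming \cite{duarte,zhang}. These methods are expensive even for three manifest variables, and it is natural to ask for which graphs the expense is unavoidable.

For a fixed graph, the cardinality bounds of \cite{rosset} place the problem in $\ER$, the class of problems that reduce in polynomial time to the real solvability of polynomial equations. This class contains NP and is believed to be larger. As far as we know, the best lower bound for any fixed graph was NP-hardness, which holds for the graph of a Bell experiment \cite{pitowsky,avis}. Hardness for $\ER$ and beyond is known for the satisfiability of probabilistic and causal formulae \cite{mosse,blaser}, where the number of variables grows and the input states the constraints explicitly. It is also known for non-negative rank \cite{shitov}, where it comes from a limit on the number of latent states. In this paper we close the gap between NP and $\ER$ for compatibility, and show that three manifest variables suffice to reach $\ER$. We also classify all the graphs of a large family, which includes every network with one latent and one manifest layer.

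We proceed as follows. Sect.~\ref{sec:comp} defines the problem and gives the upper bounds. In Sect.~\ref{sec:signs} we encode polynomial equations by products of correlations. The encoding yields our classification in Sect.~\ref{sec:flat}, and the results on three variables and on counterfactuals in Sect.~\ref{sec:three}. Sect.~\ref{sec:conc} concludes.

\section{Compatibility with Latent Root Variables}\label{sec:comp}
A \emph{diagram} $\G$ is a directed acyclic graph whose nodes are either \emph{manifest} or \emph{latent}. We take the latent nodes to be roots, which loses no generality \cite{evans16}. The \emph{c-components} of $\G$ are the classes of manifest nodes under the equivalence generated by sharing a latent parent.

A \emph{model} is a Bayesian network over $\G$ with finite state spaces, given by one \emph{conditional probability table} (CPT) per node. Latent states of probability zero are always discarded. A \emph{probability mass function} (PMF) $P$ over the manifest variables is \emph{compatible} with $\G$ if it is the marginal of some model. Infinite latent spaces would give the same notion \cite{rosset}. For each fixed $\G$, the problem $\Comp(\G)$ takes the manifest state spaces and the full table of a rational PMF $P$, and asks whether $P$ is compatible with $\G$.

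A CPT can be simulated by drawing in advance, independently for each state of the parents, the state that the variable will take. The outcome is a random \emph{response function} \cite{balke}; the transformation is spelled out in \cite[proof of Thm.~1]{zaffalon}. If the variable has a latent parent, the response function can be stored in that parent. We can therefore assume that models are \emph{deterministic}, in the sense that every child of a latent node is a function of its parents.

Let $V_1,\ldots,V_n$ be the manifest variables in a topological order. Given a model and a c-component $\bm{D}$, put
\[
Q_{\bm{D}}^m(\bm{v}):=\sum_{\bm{\ell}}\Pr(\bm{\ell})\prod_{h\le m,\;V_h\in\bm{D}}\Pr(v_h|\mathrm{pa}_{V_h})\,,
\]
where $\bm{\ell}$ ranges over the joint states of the latent parents of $\bm{D}$. The model gives $(v_1,\ldots,v_m)$ probability $\prod_{\bm{D}}Q^m_{\bm{D}}(\bm{v})$. We need the factorisation of \cite{tian} in a form that allows zero probabilities.

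\begin{proposition}\label{prop:tian}
A model has marginal $P$ if and only if, for each $m$ and each $\bm{v}$ with $P(v_1,\ldots,v_{m-1})>0$,
\begin{equation}\label{eq:tian}
Q^m_{\bm{D}}(\bm{v})=P(v_m|v_1,\ldots,v_{m-1})\,Q^{m-1}_{\bm{D}}(\bm{v})\,,
\end{equation}
where $\bm{D}$ is the c-component of $V_m$.
\end{proposition}
\begin{proof}
Only the factor of $\bm{D}$ changes between $m-1$ and $m$. Necessity follows by cancelling the other factors, which are positive. Sufficiency follows by induction on $m$, because a sequence of probability zero has only extensions of probability zero, both in the model and under $P$.
\end{proof}

The upper bounds now follow from standard arguments.

\begin{proposition}\label{prop:upper}
$\Comp(\G)$ is in $\ER$. It is in NP if no two latent nodes share a child, and in P if there are no latent nodes.
\end{proposition}
\begin{proof}
Let the table have $N$ entries. The marginal of a model is a convex combination of its conditionals given the states of one latent variable. By Carath\'eodory's theorem, $N$ of these states suffice. We apply this to each latent variable in turn, as in \cite{rosset}. As $\G$ is fixed, compatibility becomes a system of polynomial constraints of polynomial size.

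Suppose that each c-component $\bm{D}$ has at most one latent parent. Then its mechanism amounts to an arbitrary PMF over tuples of response functions, one for each variable in $\bm{D}$, whose arguments are the manifest parents. Eq.~\eqref{eq:tian} and normalisation impose at most $nN+1$ linear equations on this PMF. If they have a non-negative solution, they have one with at most $nN+1$ non-zero entries. We guess the corresponding tuples and solve a linear program.

Without latent nodes, we only check that each variable is independent of its predecessors given its parents.
\end{proof}

\section{Encoding Polynomial Equations by Correlations}\label{sec:signs}
All our $\ER$-hardness proofs start from one problem about random vectors $s=(s_0,\ldots,s_4)\in\{\pm1\}^5$. We write $kl$ for an unordered pair of distinct indices in $\{0,\ldots,4\}$.

A \emph{sign system} consists of disjoint finite sets $I$ and $J$ of \emph{labels}, and a subset of $I\times J$ whose elements are called \emph{links}. Each link comes with one pair $kl$ and one rational value $q\in[-1,1]$. A \emph{solution} assigns to every label $h$ a PMF over $\{\pm1\}^5$, so that the correlations $\rho_h(kl):=\E_h[s_ks_l]$ satisfy
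\begin{equation}\label{eq:link}
\rho_i(kl)\,\rho_j(kl)=q
\end{equation}
for each link $(i,j)$ with pair $kl$ and value $q$.

\begin{proposition}\label{prop:signs}
Consider a system of equations of degree at most two with integer coefficients, whose set $\mathcal{Z}$ of real solutions lies in $[-1,1]^d$. We can compute in polynomial time a sign system, a rational $\varepsilon>0$, and labels $i_1,\ldots,i_d\in I$ and $j_0\in J$, such that the values taken by
\[
\big(\rho_{i_m}(01)\,\rho_{j_0}(01)\big)_{m=1}^d
\]
over all solutions are exactly the vectors $\big((1+\varepsilon x_m)/4\big)_{m=1}^d$ with $x\in\mathcal{Z}$.
\end{proposition}
\begin{proof}
There are four steps. The first two trade multiplication for inversion, following an idea of \cite{abrahamsen}.

(i) \emph{Scaling.} Let the integer $H\ge1$ bound the sum of the absolute values of the coefficients of each equation. Put $\varepsilon:=1/(8H)$, $\xi_0:=\varepsilon$ and $\xi_m:=\varepsilon x_m$. Once multiplied by $2\varepsilon^2$, each equation says that an integer combination of the terms
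\[
2\xi_m\xi_{m'}=(\xi_m+\xi_{m'})^2-\xi_m^2-\xi_{m'}^2\,,\qquad 0\le m\le m'\le d\,,
\]
vanishes. Evaluate these combinations step by step, forming integer multiples by repeated doubling, and give every result a new variable. We obtain polynomially many equations of the forms $\xi=0$, $\xi=\varepsilon$, $\xi+\xi'=\xi''$ and $\xi'=-\xi^2$. Their real solutions correspond to the points of $\mathcal{Z}$. In a solution, every variable has absolute value at most $\max\{2\varepsilon,6H\varepsilon^2\}\le1/4$.

(ii) \emph{Reciprocals.} Replace each $\xi$ by $u:=1+\xi$, and add a variable $o$ with the equation $o=1$. An addition becomes $u+u'=u''+o$. Replace $\xi'=-\xi^2$ by
\[
u+\bar u=o+o\,,\qquad \frac1u+\frac1{\bar u}=\frac1{u'}+\frac1{u'}\,,
\]
with $\bar u$ new. For non-zero values these say $\bar u=1-\xi$ and $u'=1-\xi^2$. We are left with equations $u=c$ for $c\in\{1,1+\varepsilon\}$, with \emph{left} equations $u^{(1)}+u^{(2)}=u^{(3)}+u^{(4)}$, and with \emph{right} equations, which have the same form in the reciprocals. Every solution in non-zero reals comes from a point of $\mathcal{Z}$. Every point of $\mathcal{Z}$ gives a solution whose values and their reciprocals lie in $[3/4,4/3]$.

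(iii) \emph{Labels.} For the moment we also allow \emph{pins}, that is, conditions $\rho_h(kl)=c$. For each variable $u$ and each $k\in\{1,\ldots,4\}$, create labels $(u,k)\in I$ and $(u,k)'\in J$. Pin their correlations on $12$, $13$ and $14$ to one, so that $s_1=\cdots=s_4$. Link every $(u,k)$ to every $(u,l)'$ with pair $01$ and value $1/16$. A solution then defines a non-zero number, which we also call $u$, such that
\[
\rho_{(u,k)}(0l)=\frac u4\,,\qquad\rho_{(u,k)'}(0l)=\frac1{4u}\,,\qquad k,l\in\{1,\ldots,4\}\,.
\]
An equation $u=c$ is enforced by the pin $\rho_{(u,1)}(01)=c/4$.

For a left equation, create a label $i\in I$ with the pins
\begin{equation}\label{eq:pins}
\rho_i(12)=\rho_i(34)=-\tfrac13\,,\qquad\rho_i(13)=\rho_i(14)=\rho_i(23)=\rho_i(24)=\tfrac13\,.
\end{equation}
They give $\E_i[(s_1+s_2-s_3-s_4)^2]=0$, whence $\rho_i(01)+\rho_i(02)=\rho_i(03)+\rho_i(04)$. For each $k\in\{1,\ldots,4\}$, link $i$ to $(u^{(k)},k)'$ with pair $0k$ and value $1/16$. Then $\rho_i(0k)=u^{(k)}/4$, so the equation holds. Right equations are treated symmetrically, by labels in $J$.

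Conversely, take the values in (ii) given by a point of $\mathcal{Z}$, and set $s_0=1$ for all labels. For the labels of a variable, let $s_1=\cdots=s_4$ have the required mean. For the label of an equation, let $y\in[3/4,4/3]^4$ list its four terms. Give $(s_1,\ldots,s_4)$ each of the six values
\[
g\in\{\pm(1,1,1,1),\ \pm(1,-1,1,-1),\ \pm(1,-1,-1,1)\}
\]
with probability $\frac16(1+\frac3{16}\langle y,g\rangle)\ge0$. Each pair of opposite vectors has probability $1/3$, which yields Eq.~\eqref{eq:pins}. The three listed vectors are an orthogonal basis of the hyperplane $y_1+y_2=y_3+y_4$, each of squared norm four. The mean is therefore $y/4$, as the links require.

(iv) \emph{Removing the pins.} For each of the ten pairs $e$, add labels $a_e,b_e\in I$ and $a'_e,b'_e\in J$. For all pairs $e$ and $f$, add the links $(a_e,b'_f)$, $(b_f,a'_e)$ and $(b_e,b'_e)$, each with pair $e$ and value one. Two correlations whose product is one are both $1$ or both $-1$. Thus all the labels $b_f$ and $b'_f$ have the same correlations $\eta(e)\in\{\pm1\}$. If $\sigma$ is a vector of positive probability under one of these labels, then $\eta(kl)=\sigma_k\sigma_l$. Multiplying the vector of every label by $\sigma$, coordinatewise, preserves all products $\rho_i(e)\rho_j(e)$. So we can assume $\eta\equiv1$.

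A pin $\rho_i(e)=c$ with $i\in I$ is now expressed by the link $(i,b'_e)$ with pair $e$ and value $c$, and symmetrically for $J$. Conversely, a solution with pins extends to the new labels by giving them the all-ones vector. To conclude, take $j_0:=b'_{01}$ and $i_m:=(u_m,1)$, where $u_m=1+\xi_m$.
\end{proof}

Deciding whether integer polynomials of degree at most two have a common zero in the closed unit ball is $\ER$-complete \cite[Lem.~3.9]{schaefer}. One more variable turns membership in the ball into the equation $\sum_mx_m^2=1$. By Prop.~\ref{prop:signs}, the solvability of sign systems is then $\ER$-hard.

\section{Complexity Characterisation of Flat Diagrams}\label{sec:flat}
We call a diagram \emph{flat} if no arc joins two manifest nodes of the same c-component. This covers all diagrams without arcs between manifest nodes, as well as the Bell, front-door and Verma graphs. There is no restriction on the sets of children of the latent nodes. Consider the following operations, which are instances of equivalence rules in \cite{evans16,henson,ansanelli}.
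\begin{enumerate}[(i)]
\item \emph{Deletion.} Remove a latent node that has at most one child, or whose children are all children of a single other latent node.
\item \emph{Splitting.} Let the children of a latent node $\lambda$ be partitioned into non-empty sets $\bm{C}$ and $\bm{D}$. Assume that $\lambda$ is the only latent parent of the nodes in $\bm{C}$, and that every manifest parent of a node in $\bm{C}$ is a parent of all the nodes in $\bm{D}$. Replace $\lambda$ by a latent parent $\lambda_{\bm{C}}$ of $\bm{C}$ and a latent parent $\lambda_{\bm{D}}$ of $\bm{D}$, and add all arcs from $\bm{C}$ to $\bm{D}$.
\end{enumerate}

\begin{proposition}\label{prop:ops}
Both operations turn a flat diagram into a flat diagram with the same compatible PMFs. Any sequence of them ends after polynomially many steps.
\end{proposition}
\begin{proof}
A deleted node can be absorbed into the CPT of its child, or into the other latent node. Deletion can only refine the c-components.

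For splitting, let $\bm{W}$ be the manifest parents of $\bm{C}$. By flatness, $\bm{W}$ is disjoint from $\bm{C}\cup\bm{D}$. In a directed cycle, a new arc $C\to D$ would follow an arc $W\to C$ with $W\in\bm{W}$, and the two could be replaced by the old arc $W\to D$. Hence no cycle is created. The c-components are refined and $\bm{C}$ becomes one of them, so flatness is preserved.

Take a deterministic model of the old diagram, with $\bm{C}=f(\lambda,\bm{W})$. Let $\lambda_{\bm{C}}$ be distributed as $\lambda$, and keep $f$. Let $\lambda_{\bm{D}}$ contain, for each $(\bm{c},\bm{w})$, a draw of $\lambda$ conditional on $f(\lambda,\bm{w})=\bm{c}$, which is arbitrary if that event is impossible. The nodes in $\bm{D}$ use the draw indexed by the actual $(\bm{c},\bm{w})$ in place of $\lambda$. Given the manifest variables and the other latent ones, the nodes in $\bm{C}\cup\bm{D}$ contribute the same factor in both models, namely
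\[
\sum_{\ell:\,f(\ell,\bm{w})=\bm{c}}\Pr(\lambda=\ell)\prod_{D\in\bm{D}}\Pr(d|\mathrm{pa}_D)\,.
\]
Conversely, given a deterministic model of the new diagram, put $\lambda:=(\lambda_{\bm{C}},\lambda_{\bm{D}})$. The nodes in $\bm{D}$ can compute $\bm{C}$ from $\lambda$ and $\bm{W}$, so they do not need the new arcs.

Finally, give weight $1+k^2$ to a latent node with $k$ children. Each operation lowers the total weight.
\end{proof}

A diagram is \emph{reduced} if neither operation applies. The complexity can be read from a reduced diagram.

\begin{theorem}\label{th:flat}
Let $\G$ be flat, and let $\G^*$ be any reduced diagram obtained from it. Then $\Comp(\G)$ is
\begin{enumerate}[(a)]
\item in P, if $\G^*$ has no latent nodes;
\item NP-complete, if $\G^*$ has latent nodes and no two of them share a child;
\item $\ER$-complete, if two latent nodes of $\G^*$ share a child.
\end{enumerate}
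\end{theorem}
\begin{proof}
By Props.~\ref{prop:upper} and~\ref{prop:ops}, we only need to prove hardness for $\G^*$. A reduction must write the whole table without knowing a solution. We achieve this by splitting the solution into random shares, as in zero-knowledge proofs \cite{gmw,bgkw}.

Both reductions single out a c-component $\bm{K}$. They build a PMF $P$ under which each manifest variable outside $\bm{K}$ is uniform, possibly over a single state, and independent of its predecessors. Take a deterministic model with such a marginal. By Prop.~\ref{prop:tian}, we can replace the CPTs of the manifest variables outside $\bm{K}$ by uniform ones without changing $P$. Call \emph{sources} these variables and the latent parents of $\bm{K}$. The sources are now independent, and every combination of their states has positive probability. By flatness, each variable in $\bm{K}$ is a function of the sources that are its parents.

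It follows that \emph{a quantity reported by several variables in $\bm{K}$ is a function of their common parents}. Indeed, changing any other source leaves one of these variables, and hence the quantity, unchanged. This use of agreement goes back to \cite{fritz}.

\smallskip
\emph{Case (b).} Let $\bm{K}$ be the children of a latent node $\alpha$. There are at least two of them. None has its parents contained in those of all the others, or we could split $\alpha$. So there are $A,C\in\bm{K}$ and manifest nodes $R,R'\notin\bm{K}$ such that $R$ is a parent of $A$ but not of $C$, and $R'$ is a parent of $C$ but not of $A$.

We reduce from the 3-colourability of a graph with at least one edge. Let $R$ be a uniform edge $uv$. Independently, let $R'=(w,p)$ be uniform, with $w$ a vertex and $p\in\{1,2\}$. Let $A=(\sigma_u^1,\sigma_u^2,\sigma_v^1,\sigma_v^2)$ be uniform in $\mathbb{Z}_3^4$ subject to $\sigma_u^1+\sigma_u^2\ne\sigma_v^1+\sigma_v^2$. Let $C=\sigma_w^p$ if $w\in\{u,v\}$, and otherwise let $C$ be uniform in $\mathbb{Z}_3$, independently of $A$. The other manifest variables have a single state. As $R$ is independent of $(R',C)$, and $R'$ of $(R,A)$, this PMF has the form described above.

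If there is a proper colouring, let $\alpha$ permute its colours at random and write the colour of each vertex $w$ as a uniformly random sum $\sigma_w^1+\sigma_w^2$. When $A$ and $C$ report the requested summands, the marginal is $P$. Conversely, take a model with marginal $P$ and fix a state of $\alpha$. Let $\sigma_w^p$ be the response of $C$ to $(w,p)$. The response of $A$ to an edge does not depend on $R'$, so it agrees with all four relevant responses of $C$. Thus $w\mapsto\sigma_w^1+\sigma_w^2$ is a proper colouring.

\smallskip
\emph{Case (c): choice of the nodes.} Choose distinct latent nodes $\alpha$ and $\gamma$ whose set $\bm{B}$ of common children is as large as possible. Let $\bm{K}$ be the c-component containing $\bm{B}$, and $\bm{T}$ the set of parents common to all the nodes in $\bm{B}$. By maximality, any two latent nodes in $\bm{T}$ have exactly $\bm{B}$ as their common children. A node outside $\bm{B}$ therefore has at most one latent parent in $\bm{T}$.

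As $\alpha$ cannot be deleted, it has children outside $\bm{B}$. If all their parents were in $\bm{T}$, we could split $\alpha$ with $\bm{D}=\bm{B}$. So $\alpha$ has a child $A\notin\bm{B}$ with a parent $R\notin\bm{T}$. Likewise, $\gamma$ has a child $C\notin\bm{B}$ with a parent $R'\notin\bm{T}$. The only latent parent in $\bm{T}$ of $A$ is $\alpha$, and that of $C$ is $\gamma$; in particular $A\ne C$. Each of $R$ and $R'$ is either latent or a manifest node outside $\bm{K}$, and the two may coincide.

\smallskip
\emph{Case (c): the table.} Given a sign system, consider the following experiment.
\begin{enumerate}[(i)]
\item Draw $x,z\in\{1,2,3\}$, $i\in I$ and $j\in J$, uniformly and independently.
\item If $(i,j)$ is a link with pair $kl$ and value $q$, draw $s,t\in\{\pm1\}^5$ with probability $2^{-10}(1+q\,s_ks_lt_kt_l)$. Otherwise draw them uniformly.
\item Write $s=s^1s^2s^3$ and $t=t^1t^2t^3$ as coordinatewise products of three \emph{shares}, uniformly and independently.
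\item For $p\in\{1,2,3\}$, put $w^p:=s^p_ks^p_lt^p_kt^p_l$ if $(i,j)$ is a link, and $w^p:=1$ otherwise. Finally, put
\[
a:=(i,s^x)\,,\qquad b:=(i,j,w^1,w^2,w^3)\,,\qquad c:=(j,t^z)\,.
\]
\end{enumerate}
Let $A$ report $a$, let $C$ report $c$, and let every node in $\bm{B}$ report $b$. Let $x$ be reported by $R$ if $R$ is manifest, and by all the children of $R$ otherwise. Do the same for $z$ and $R'$. The state of a manifest variable is the possibly empty tuple of what it reports. This defines $P$ in polynomial time. Since $x$ is independent of $(z,b,c)$, $z$ of $(x,a,b)$, and $(x,z)$ of $b$, the PMF has the form described at the start of the proof.

Given $(x,z,i,j)$, the distribution of $(a,b,c)$ depends on that of $(s,t)$ only through the mean of $s_ks_lt_kt_l$, and not at all if $(i,j)$ is not a link. To see this, pick $p\notin\{x,z\}$. The four shares with index other than $p$ are jointly uniform and independent of $(s,t)$. They determine $a$, $c$ and two of the signs in $b$. In a link, the third sign follows from
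\begin{equation}\label{eq:product}
w^1w^2w^3=s_ks_lt_kt_l\,.
\end{equation}

\smallskip
\emph{Case (c): correctness.} Suppose that the sign system has a solution. Let $\alpha$ contain a uniform $i$ and the shares of a vector $s$ drawn from the PMF of $i$. Let $\gamma$ do the same for $j$ and $t$, and let $R$ and $R'$ draw $x$ and $z$. Every node in $\bm{K}$ can compute its report from its parents. By Eq.~\eqref{eq:link}, the mean of $s_ks_lt_kt_l$ in a link is $q$. So the marginal is $P$.

Conversely, take a model with marginal $P$. The quantity $b$ is a function of $\bm{T}$, whose manifest members have a single state. If $R$ is latent, its children have no other common latent parent, because $R$ cannot be deleted. The same holds for $R'$. In all cases, then, $(x,z)$ is a function of $(R,R')$.

For each $p\in\{1,2,3\}$, fix states of the sources outside $\bm{T}$ that give $x=z=p$, and leave the sources in $\bm{T}$ random. The quantity $b$ is the same for the three choices, and is distributed as under $P$. Under the $p$-th choice, $a$ is a function of $\alpha$ and $c$ is a function of $\gamma$. Each resulting tuple $(p,p,a,b,c)$ has positive probability under $P$. Hence $a=(i,s^p)$ and $c=(j,t^p)$, where $i$ and $j$ are the labels in $b$, and in a link $w^p=s^p_ks^p_lt^p_kt^p_l$.

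Put $s:=s^1s^2s^3$ and $t:=t^1t^2t^3$, so that Eq.~\eqref{eq:product} holds. As $(i,s)$ is a function of $\alpha$ and $(j,t)$ is a function of $\gamma$, they are independent. For each link we obtain
\[
q=\E[w^1w^2w^3|i,j]=\E[s_ks_l|i]\;\E[t_kt_l|j]\,.
\]
The conditional PMFs of $s$ given $i$, and of $t$ given $j$, thus solve the sign system.
\end{proof}

As an example, place $n$ manifest variables in a row, and give each two neighbours their own latent parent. Splitting and deletion at the two ends show that the problem is polynomial for $n\le3$, NP-complete for $n=4$, and $\ER$-complete for $n\ge5$.

\section{Diagrams with Three Manifest Variables}\label{sec:three}
We now allow arcs inside c-components. Up to renaming the variables, a diagram with three manifest nodes has the same compatible PMFs as either a diagram without latent nodes or one of those in Fig.~\ref{fig:three} \cite{evans16,ansanelli}. Prop.~\ref{prop:upper} and the next result therefore classify all such diagrams.

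\begin{figure}[htp!]
\centering
\begin{tikzpicture}[>=stealth,lat/.style={circle,draw,fill=black!10,inner sep=1pt,minimum size=13pt}]
\node (z) at (0,0) {$Z$};\node (x) at (1.4,0) {$X$};\node (y) at (2.8,0) {$Y$};
\node[lat] (u) at (2.1,1) {};
\draw[->] (z)--(x);\draw[->] (x)--(y);\draw[->] (u)--(x);\draw[->] (u)--(y);
\begin{scope}[xshift=4.6cm]
\node (a) at (0,0) {$A$};\node (b) at (1.4,1.8) {$B$};\node (c) at (2.8,0) {$C$};
\node[lat] (p) at (.7,.9) {};\node[lat] (q) at (2.1,.9) {};\node[lat] (r) at (1.4,0) {};
\draw[->] (p)--(a);\draw[->] (p)--(b);\draw[->] (q)--(b);\draw[->] (q)--(c);\draw[->] (r)--(a);\draw[->] (r)--(c);
\end{scope}
\begin{scope}[xshift=9.2cm]
\node (a) at (0,0) {$A$};\node (b) at (1.4,0) {$B$};\node (c) at (2.8,0) {$C$};
\node[lat] (p) at (.7,1) {$\alpha$};\node[lat] (q) at (2.1,1) {$\gamma$};
\draw[->] (b)--(a);\draw[->] (b)--(c);\draw[->] (p)--(a);\draw[->] (p)--(b);\draw[->] (q)--(b);\draw[->] (q)--(c);
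\end{scope}
\end{tikzpicture}
\caption{The instrumental, triangle and unrelated-confounders diagrams. Latent nodes are shaded.}\label{fig:three}
\end{figure}

\begin{theorem}\label{th:three}
$\Comp(\G)$ is NP-complete for the instrumental diagram. It is $\ER$-complete for the triangle and for unrelated confounders.
\end{theorem}
\begin{proof}
The upper bounds are in Prop.~\ref{prop:upper}. The triangle is flat and reduced, so Thm.~\ref{th:flat}(c) covers it.

\smallskip
\emph{The instrumental diagram.} We again reduce from 3-colourability. Let $Z$ be uniform over the vertices $v$ and the pairs $(uv,k)$ of an edge and a colour. Given $Z=v$, let $X=(v,k)$ for a uniform colour $k$, and $Y=1$. Given $Z=(uv,k)$, let $X$ be uniform in $\{(u,k),(v,k)\}$, and $Y=0$.

If there is a proper colouring, let the latent variable permute its colours at random. The response of $Y$ to $(v,k)$ indicates whether $v$ has colour $k$. Let $X$ be uniform among the states allowed by $Z$ that produce the required $Y$. By the symmetry of the colours, the marginal is $P$. Conversely, fix a latent state in a deterministic model with marginal $P$. Each vertex $v$ has a colour $k$ such that $Y$ responds to $(v,k)$ with $1$, and the two ends of an edge cannot have the same such colour.

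\smallskip
\emph{Unrelated confounders: the table.} Here $A$ and $C$ see $B$, so the labels they report could vary with $B$. We prevent this by placing a given sign system on a larger \emph{board} of rows and columns. Adding labels without links, we assume $|I|=|J|=n\ge3$. The labels in $I$ are rows, and those in $J$ are columns. The states of $B$ are $0,\ldots,4$ and $*$. Each cell that is not a link is \emph{owned} by one of these states, as follows.
\begin{enumerate}[(i)]
\item For each label $h$ and each $k\in\{0,\ldots,4\}$, create two \emph{plates} owned by $k$. A plate is the product of a set of rows and a set of columns. One of its rows or columns is $h$. All the others are \emph{new}, and belong to no other plate. There are $\tau:=20n$ plates, and we give the $m$-th one $\tau+m$ rows and $2\tau+1-m$ columns. The board has $M$ rows and $M$ columns, with $\tau^2\le M\le2\tau^2$. As sets of cells, the plates are disjoint from each other and from $I\times J$.
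\item Choose six disjoint perfect matchings between rows and columns that avoid the plates and $I\times J$. Each state of $B$ owns one of them. When a matching is chosen, at most $21\tau+5\le M/2$ cells of each row and column are unavailable, so it exists by Hall's theorem.
\item Let $*$ own all the remaining cells, except the links.
\end{enumerate}
The variable $A$ reports a row and a sign, and $C$ reports a column and a sign. Under $P$, the reported cell is uniform. In a cell owned by $b$, we have $B=b$, and the two signs are uniform and independent. In a link with value $q$ and pair $kl$, where $k<l$, the state of $B$ and the product of the signs are
\begin{equation}\label{eq:uc}
(k,+1),\quad(l,+1),\quad(l,-1)\qquad\text{with probabilities}\qquad\frac12,\quad\frac{1-q}4,\quad\frac{1+q}4\,,
\end{equation}
and the sign of $A$ is uniform and independent of this outcome. The table is computed in polynomial time.

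\smallskip
\emph{From a solution to a model.} Let $\alpha$ contain a uniform row and signs $s_0,\ldots,s_4,s_*$. For a row in $I$, draw $(s_0,\ldots,s_4)$ from the solution and multiply it by an independent uniform sign. All the other signs are uniform and independent. Define $\gamma$ likewise, with a column and signs $t_b$. Let $A$ report its row and $s_B$, and $C$ its column and $t_B$. In an owned cell, let $B$ be the owner. In a link, let $B=k$ if $s_kt_k=1$, and $B=l$ otherwise.

Owned cells have the required distribution. In a link, $s_kt_k$ and $s_lt_l$ have mean zero and their product has mean $q$, which gives Eq.~\eqref{eq:uc}. Reversing all the signs in both $\alpha$ and $\gamma$ preserves their distribution and the outcome in Eq.~\eqref{eq:uc}. So the sign of $A$ is uniform given that outcome.

\smallskip
\emph{From a model to a solution.} Take a deterministic model with marginal $P$. Write $(r_b(\alpha),s_b(\alpha))$ and $(c_b(\gamma),t_b(\gamma))$ for the responses of $A$ and $C$ to $B=b$. If $b$ owns $(i,j)$, then
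\begin{equation}\label{eq:incl}
\{\text{the cell $(i,j)$ is reported}\}\subseteq\{r_b=i\}\cap\{c_b=j\}\,.
\end{equation}
By independence, $\Pr(r_b=i)\Pr(c_b=j)\ge M^{-2}$, an instance of the bounds in \cite{evans12}. Summing over the matching of $b$ gives
\[
2=\sum_{(i,j)}\big[\Pr(r_b=i)+\Pr(c_b=j)\big]\ge\sum_{(i,j)}2\sqrt{\Pr(r_b=i)\Pr(c_b=j)}\ge2\,.
\]
Equality forces $r_b$ and $c_b$ to be uniform. Thus the two events in Eq.~\eqref{eq:incl} have the same probability, and coincide. In particular,
\begin{equation}\label{eq:own}
\text{if $b$ owns the cell }(r_b(\alpha),c_b(\gamma)),\text{ then }B=b\,.
\end{equation}

Let $\mathcal{R}\times\mathcal{C}$ be a plate owned by $k$, and define
\[
\mathcal{R}':=\{r_*(\alpha):r_k(\alpha)\in\mathcal{R}\}\,,\qquad\mathcal{C}':=\{c_*(\gamma):c_k(\gamma)\in\mathcal{C}\}\,.
\]
We claim that $\mathcal{R}'=\mathcal{R}$ and $\mathcal{C}'=\mathcal{C}$. By uniformity, $|\mathcal{R}'|\ge|\mathcal{R}|>\tau$ and $|\mathcal{C}'|\ge|\mathcal{C}|>\tau$. No cell of $\mathcal{R}'\times\mathcal{C}'$ is owned by $*$, or Eq.~\eqref{eq:own} would give both $B=k$ and $B=*$ for some $(\alpha,\gamma)$. Each of its cells therefore lies in a plate, in $I\times J$, or in one of five matchings.

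As $\tau>n$, the set $\mathcal{R}'$ contains a new row of some plate $\Pi$. Outside $\Pi$, that row has only five cells not owned by $*$. So $\mathcal{C}'$ contains at least $\tau-5>5$ new columns of $\Pi$. In those columns, a row that is not a row of $\Pi$ has at most five cells not owned by $*$. Hence all the rows in $\mathcal{R}'$ are rows of $\Pi$. More than five of them are new, so for the same reason all the columns in $\mathcal{C}'$ are columns of $\Pi$. Thus $\Pi$ has at least $|\mathcal{R}|$ rows and $|\mathcal{C}|$ columns. By our choice of sizes, $\Pi=\mathcal{R}\times\mathcal{C}$, and the claim follows.

For $i\in I$, the two plates created for $i$ and $k$ share only the row $i$. By the claim, $r_k=i$ implies $r_*=i$. These events have equal probability, so they coincide for every $k$. Consequently $A$ reports row $i$ exactly when $r_*(\alpha)=i$. Likewise, $C$ reports column $j\in J$ exactly when $c_*(\gamma)=j$. Give label $i$ the PMF of $(s_0,\ldots,s_4)$ conditional on $r_*=i$, and label $j$ that of $(t_0,\ldots,t_4)$ conditional on $c_*=j$.

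Equality in Eq.~\eqref{eq:incl}, for a cell of row $i$ owned by $k$, shows that $\E[s_k|r_*=i]=0$ for every $k$. Now condition on a link $(i,j)$ being reported. The variables $\alpha$ and $\gamma$ remain independent, so $s_kt_k$ and $s_lt_l$ have mean zero. By Eq.~\eqref{eq:uc}, the event $B=k$ has probability $1/2$ and implies $s_kt_k=1$. It must then be the event $s_kt_k=1$, whence
\[
\frac{1-q}4=\Pr(s_kt_k=-1,\;s_lt_l=1\,|\,i,j)=\frac{1-\rho_i(kl)\rho_j(kl)}4\,.
\]
This is Eq.~\eqref{eq:link}.
\end{proof}

The last reduction also describes what the data leave undetermined. For unrelated confounders, a \emph{counterfactual event} is an event about the responses of $A$ and $C$ to the various states of $B$. The \emph{identified set} of the events $E_1,\ldots,E_d$ collects the vectors $(\Pr(E_m))_{m=1}^d$ of all the deterministic models with marginal $P$.

\begin{corollary}\label{cor:univ}
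Let $\mathcal{Z}\subseteq\mathbb{R}^d$ be bounded and of the form $\bigcup_g\bigcap_h\{f_{gh}\ge0\}$, for finitely many integer polynomials $f_{gh}$. For unrelated confounders, there are a rational PMF $P$, rationals $\kappa,\kappa'>0$, and $d$ counterfactual events whose identified set is $\{(\kappa+\kappa'x_m)_{m=1}^d:x\in\mathcal{Z}\}$. Moreover, deciding whether a counterfactual probability can reach a given rational value is $\ER$-hard, even if $P$ is known to be compatible.
\end{corollary}
\begin{proof}
First let $\mathcal{Z}$ be as in Prop.~\ref{prop:signs}, and build $P$ as above. Let $E_m$ be the event that $r_0=i_m$, $c_0=j_0$ and $s_0s_1t_0t_1=1$. Both directions of the reduction preserve the correlations of the labels. Hence the possible values are
\[
\Pr(E_m)=\frac{1+\rho_{i_m}(01)\rho_{j_0}(01)}{2M^2}=\frac{5+\varepsilon x_m}{8M^2}\,,\qquad x\in\mathcal{Z}\,.
\]

A general $\mathcal{Z}$ is the projection of the real zeros of $\prod_g\sum_h(f_{gh}(x)-y_{gh}^2)^2$. Requiring $y_0^2+\sum y_{gh}^2$ to equal a large integer makes this set bounded and keeps its projection. New variables for the intermediate products make the equations quadratic, and a rational scaling brings their solutions into the cube. We apply the first case and keep the events of the original coordinates.

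For the last statement, take an instance of the quadratic problem at the end of Sect.~\ref{sec:signs}. Make its equations homogeneous of degree two by a new variable $w$, so that one of them is $\sum_mx_m^2=w^2$, and add $w^2=w$. The origin is a solution, so $P$ is compatible. The event of $w$ can reach probability $(5+\varepsilon)/(8M^2)$ if and only if the instance is solvable.
\end{proof}

For example, take as $\mathcal{Z}$ the only real root of $x^5-x-1$. We obtain rational data that determine a counterfactual probability uniquely, with a value that cannot be expressed by radicals. No formula in radicals can thus do for unrelated confounders what the bounds of \cite{balke} do for the binary instrumental model.

\section{Conclusions}\label{sec:conc}
We have determined the complexity of compatibility for every flat diagram and every diagram with three manifest variables. Unless $\mathrm{NP}=\ER$, compatibility with the triangle or with unrelated confounders has no certificates that can be checked in polynomial time. The lower bounds pass to any diagram that induces a hard one on some of its manifest nodes, by giving the others a single state. They also apply to deciding, from frequency counts written in binary, whether the likelihood can attain its unconstrained multinomial maximum: this happens exactly when the relative frequencies are compatible (compare \cite[Thm.~1]{zaffalon}).

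Our results concern exact compatibility, and the reductions use tables with zeros. We leave open whether $\ER$-hardness persists for strictly positive tables, and how to classify the larger diagrams that are not flat.

\end{document}
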